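# Stationary prices in prediction markets: a direct approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Frongillo, Della Penna and Reid that the stationary price of a market maker facing random traders tends to the Walrasian equilibrium as liquidity grows. The idea is to write the trade in terms of the price change it causes. At a stationary price the linear part of this expression has mean zero, so the mean demand is a Taylor remainder and vanishes in the limit. Demands are never differentiated, and the original hypothesis on their derivative can be dropped. We also show by example that none of the standing assumptions behind the theorem can be omitted.

## 1 Introduction and literature review

This note belongs to the study of what the price in a prediction market says about its traders. The classical analyses [7, 10] take the price to be the one at which supply meets demand. In [8] traders instead arrive one at a time and deal with an automated market maker. Frongillo, Della Penna and Reid [4] develop this view for the cost-function market makers of [1] and for general demands. Their Theorem 1 reconciles the two views: the price at which the expected price change is zero converges to the market-clearing price as the liquidity $b$ tends to infinity. Later results on limiting prices [3, 11] concern a finite population that trades repeatedly, which is a different model. We know of no proof of the theorem other than that of its authors.

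That proof computes the limit of the rescaled price change by L'Hôpital's rule. This differentiates the demand in $b$, so the derivative is assumed to be $o(1/b)$. The proof then argues that the limit is uniform in both trader and price, exchanges it with the expectation, identifies the zeros of the limiting drift, and shows that zeros are stable under uniform convergence.

We make two contributions. First, in Section 3 we replace this chain by one identity, evaluated only at the stationary price. The proof uses the inverse function theorem and first-order Taylor expansion, and needs no hypothesis on derivatives of demands. Second, in Section 4 we show that the standing assumptions, on which the original proof also relies, cannot be left out.

The ingredients are familiar. Linearising the price update and finishing by compactness both appear in [4]. Our identity expresses the mean demand as a *Jensen gap*, a quantity of the form $\mathbb E[f(X)]-f(\mathbb E[X])$. It is standard that such a gap ignores affine terms [9] and can be bounded by a Taylor remainder [6]. Expanding a stationarity identity is also how the bias of constant-step stochastic gradient descent is found in [2]. The simplification here comes from applying these ideas to the *inverse* of the price map.

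## 2 Model

We work in the model of [4]. The cost function $C:\mathbb R^n\to\mathbb R$ is strictly convex and twice continuously differentiable. Write $\varphi:=\nabla C$ for the price map, $\Pi:=\varphi(\mathbb R^n)$ for the set of prices, and $\psi:=\varphi^{-1}$. We call $C$ *$\alpha$-smooth* if $\nabla^2C\preceq\alpha I$, in which case $\varphi$ is $\alpha$-Lipschitz. The market with liquidity $b$ has cost function $C_b(s):=b\,C(s/b)$.

A trader is a demand function $d$ drawn from a fixed distribution $\mathcal D$, and all expectations are over this draw. At price $\pi$ she buys the bundle $r:=d(C_b,\pi)$, which changes the price by¹

$$\Delta:=\varphi\big(\psi(\pi)+r/b\big)-\pi. \tag{1}$$

A price is *stationary* if $\mathbb E[\Delta]=0$. As in [4], we take the existence of a stationary price $\pi_b^s$ as given. If there are several, any one may be chosen.

The *fixed-price demand* and the *excess demand* are

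$$d(F,\pi):=\lim_{b\to\infty}d(C_b,\pi),\qquad Z(\pi):=\mathbb E[d(F,\pi)]. \tag{2}$$

A *Walrasian equilibrium* is a zero of $Z$. The standing assumptions are as follows.

- **(A1)** $\nabla^2C$ is positive definite.
- **(A2)** The prices under consideration, including the $\pi_b^s$, lie in a compact set $K\subseteq\Pi$ on which $Z$ is continuous and has a unique zero $\pi^*$.
- **(A3)** Fixed-price demands are bounded on $K$ or, more generally, uniformly integrable:
$$\tau(M):=\sup_{\pi\in K}\mathbb E\big[\|d(F,\pi)\|\,\mathbf 1\{\|d(F,\pi)\|>M\}\big]\to0\quad\text{as }M\to\infty.$$

These do not appear in the statement of the theorem in [4], but its proof uses all three. It invokes (A1) and (A2) explicitly.² It also asserts that $b\Delta\to\nabla^2C(\psi(\pi))\,d(F,\pi)$ uniformly in $d$ and $\pi$. When payoffs, and hence prices, are bounded, $b\Delta$ is bounded for each $b$. That assertion then forces $d(F,\pi)$ to be bounded on $K$, which is stronger than (A3).

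## 3 Stationarity and equilibrium

The following is Theorem 1 of [4], without its hypothesis that $\frac{\partial}{\partial b}d(C_b,\pi)=o(1/b)$.

**Theorem 1.** *In the model of Section 2, suppose that $C$ is $\alpha$-smooth and that the limit in (2) is uniform in $d$ and $\pi\in K$. Then $\pi_b^s\to\pi^*$ as $b\to\infty$.*

*Proof.* By (A1) and the inverse function theorem, $\Pi$ is open and $\psi$ is continuously differentiable. Take $\pi=\pi_b^s$. Solving (1) for the trade gives $r=b\,[\psi(\pi+\Delta)-\psi(\pi)]$. Since $\mathbb E[\Delta]=0$, subtracting the linear term leaves the mean unchanged:

$$\mathbb E[r]=\mathbb E[R],\qquad R:=b\,\big[\psi(\pi+\Delta)-\psi(\pi)-\nabla\psi(\pi)\Delta\big]. \tag{3}$$

By smoothness, $\|\Delta\|\le\alpha\|r\|/b$. By uniformity in (2), $\|r-d(F,\pi)\|\le\epsilon_b$ for constants $\epsilon_b\to0$. Fix $M\ge1$, and take $b$ large enough that $\epsilon_b\le1$.

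For traders with $\|d(F,\pi)\|\le M$ we have $\|\Delta\|\le\alpha(M+1)/b$. The Taylor remainder in (3) is $o(\|\Delta\|)$ uniformly on the compact set $K$,³ so $R\to0$ uniformly over these traders. For the other traders, $\|R\|\le c\|r\|\le2c\|d(F,\pi)\|$, where $c:=1+\alpha\max_K\|\nabla\psi\|$. Hence

$$\limsup_{b\to\infty}\|Z(\pi_b^s)\|\le\limsup_{b\to\infty}\big(\epsilon_b+\mathbb E\|R\|\big)\le2c\,\tau(M).$$

Letting $M\to\infty$ gives $Z(\pi_b^s)\to0$. By (A2), the only possible limit point of $\pi_b^s$ in the compact set $K$ is $\pi^*$. $\square$

Assumption (A3) serves only to give $\mathbb E\|R\|\to0$. The uniform limit asserted in [4] gives this at once, since $R=r-\nabla^2C(\psi(\pi))^{-1}b\Delta$. Our proof therefore applies whenever that assertion holds, even with unbounded payoffs.

Identity (3) also explains the theorem. If $\pi':=\pi+\Delta$ is the next price, then at a stationary price

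$$\mathbb E[r]=b\,\big(\mathbb E[\psi(\pi')]-\psi(\mathbb E[\pi'])\big).$$

A stationary market fails to clear only to the extent that $\psi$ is nonlinear over the range of a single trade.

### 3.1 The logarithmic market maker

For the logarithmic market scoring rule (LMSR) [5] with bounded trades, the same idea gives a rate and works up to the boundary of $\Pi$. We use the strictly convex form $C(s)=\ln(1+\sum_{i=1}^ne^{s_i})$, with outcomes $0,\dots,n$ and a contract for each outcome except $0$.

**Proposition 1.** *In the LMSR, suppose that $\|d(C_b,\pi)\|_\infty\le M$ for all $d$, $b$ and $\pi\in\Pi$. If $b\ge2M$, every stationary price satisfies $\|\mathbb E[r]\|_\infty\le4M^2/b$. If also the limit in (2) is uniform in $d$ and $\pi\in\Pi$, and $Z$ extends continuously to $\overline\Pi$ with a unique zero $\pi^*$, then $\pi_b^s\to\pi^*$ without assuming (A2).*

*Proof.* Put $r_0:=0$ and $\pi_0:=1-\sum_{i\ge1}\pi_i$, and define $\pi'_0$ likewise. For $0\le i\le n$ let

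$$y_i:=\ln\frac{\pi_i'}{\pi_i}=\frac{r_i}{b}-\ln\sum_{j=0}^n\pi_je^{r_j/b}.$$

Then $|y_i|\le2M/b\le1$, and stationarity says that $\mathbb E[e^{y_i}]=1$. Since $0\le e^y-1-y\le y^2$ for $|y|\le1$,

$$-\mathbb E[y_i]=\mathbb E[e^{y_i}-1-y_i]\in[0,\,4M^2/b^2].$$

The bound follows from $r_i=b(y_i-y_0)$. Under the further hypotheses it gives $Z(\pi_b^s)\to0$, so $\pi^*$ is the only limit point of $\pi_b^s$ in the compact set $\overline\Pi$. $\square$

## 4 Examples

We now show that Theorem 1 fails if compactness in (A2), or (A3), or (A1) is removed. Nothing in this section is needed for its proof. In each example $n=1$, the cost function is strictly convex and $\alpha$-smooth, and demands do not depend on $b$. Every hypothesis in the statement of [4, Theorem 1] therefore holds. The equilibrium is unique, and so is the stationary price for all large $b$.

The first two examples share a market. Let $\varphi=\operatorname{erf}$, so that $\Pi=(-1,1)$ and $\varphi'(s)$ is proportional to $e^{-s^2}$. Let $z(\pi):=\min\{1,|1+2\pi|\}$. With equal probability a trader buys $v(\pi)+z(\pi)$ or sells $v(\pi)$, where $v\ge0$ is chosen below. Then $Z=z/2$, whose only zero is $\pi^*=-1/2$. Writing $s=\psi(\pi)$, we have $\mathbb E[\Delta]=\frac12\varphi'(s)\,G_b(\pi)$, where

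$$G_b(\pi):=\int_{v/b}^{(v+z)/b}e^{-x^2-2sx}\,dx-2\int_0^{v/b}e^{-x^2}\sinh(2sx)\,dx. \tag{4}$$

Three facts can be read from (4).

1. If $\pi\le0$ and $v(\pi)>0$, then $G_b(\pi)>0$.
2. If $\pi\ge0$, then $z=1$, and the right side of (4) is strictly decreasing in $s$ and nonincreasing in $v$.
3. For each fixed $\pi\ge0$, we have $b\,G_b(\pi)\to1$ as $b\to\infty$.

**Example: escape to the boundary.** Take $v\equiv1$. Then (A1) holds, demands are bounded, and $Z$ is continuous on $[-1,1]$. As $\pi\uparrow1$ we have $G_b(\pi)\to-\infty$, so by facts 1 and 2 there is exactly one stationary price. By facts 2 and 3 it eventually exceeds any fixed $\pi<1$. Thus $\pi_b^s\to1\ne\pi^*$.

**Example: large opposing trades.** Take $v(\pi)=1/(1-2\pi)$ for $\pi<1/2$ and $v(\pi)=0$ otherwise. Then $G_b>0$ outside $(0,1/2)$. On $[0,1/2)$ the function $G_b$ is continuous and strictly decreasing. Its limit as $\pi\uparrow1/2$ is negative, because $v\to\infty$ and the first integral in (4) tends to zero. So there is exactly one stationary price, and fact 3 gives $\pi_b^s\to1/2\ne\pi^*$. Here (A1) and (A2) hold with $K=[-1/2,1/2]$, and only (A3) fails.

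**Example: a degenerate Hessian.** Let $\varphi$ be bounded, strictly increasing and continuously differentiable with bounded derivative, and equal to $s^3$ on $[-2,2]$. At $\pi\in K:=[0,1]$, a trader buys $1$ with probability $8/9$ and sells $2+6\pi$ otherwise. At other prices every trader buys $\frac23|1-\pi|$. Then $Z(\pi)=\frac23|1-\pi|$ everywhere, so $\pi^*=1$, and no price outside $K$ is stationary.

For $\pi=s^3\in K$ we have $\mathbb E[r]\ge0$, $\mathbb E[r^2]\ge4/3$, and $\mathbb E[r^3]=-8\pi-24\pi^2-24\pi^3\ge-56s$. For $b>14$ it follows that

$$\mathbb E[\Delta]=\frac{3s^2\,\mathbb E[r]}{b}+\frac{3s\,\mathbb E[r^2]}{b^2}+\frac{\mathbb E[r^3]}{b^3}\ge\frac{(4b-56)\,s}{b^3},$$

with equality at $s=0$. The only stationary price is therefore $\pi_b^s=0\ne\pi^*$. Here only (A1) fails.

## 5 Conclusion and future work

At a stationary price, the mean demand is $b$ times a Jensen gap of the inverse price map. That gap is $o(1/b)$, and convergence to the Walrasian equilibrium follows. Since the derivative hypothesis is unnecessary, the question raised in [4] of whether the theorem covers expected-utility traders reduces to checking the standing assumptions and the uniformity of the limit (2). Proposition 1 and the first example raise a further question: for which cost functions can the convergence be extended to the whole closed price set?

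## Footnotes

¹ The factor $1/b$ is suppressed where $\Delta$ is defined in [4], but is present in the proof there.

² The proof in [4] takes the domain of $Z$ to be compact and applies $\varphi^{-1}$ throughout it. Under (A1) the set $\Pi$ is open, so this domain must be a compact subset of $\Pi$, as in (A2). If it is read as $\overline\Pi$ instead, the statement is false in general, by the first example of Section 4. It remains true for the LMSR with bounded trades, by Proposition 1.

³ For small $\Delta$ the remainder equals $\int_0^1[\nabla\psi(\pi+t\Delta)-\nabla\psi(\pi)]\Delta\,dt$, and $\nabla\psi$ is uniformly continuous on a compact neighbourhood of $K$ in $\Pi$.
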